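# Piecewise smooth functions and stratifiable extensions: how far beyond stratification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traoré recently developed a nonsmooth calculus for continuous piecewise-$C^p$ functions and showed that they need not be Whitney stratifiable. We measure how far from stratifiable they can be. For $1\le p\le\infty$, every piecewise-$C^p$ function with $J$ pieces on $\mathbb R^m$ is the restriction of a locally Lipschitz function on $\mathbb R^{m+J-1}$ whose graph has a finite $C^p$ stratification satisfying Whitney's condition (a). When $p\ge2$, this condition holds with Hölder exponent $1/2$. We then give matching lower bounds. First, some piecewise-$C^\infty$ functions require all $J-1$ added variables. This holds for $J\le m+1$, and for every $J$ if frontier strata must have smaller dimension. Second, for $m\ge2$ and finite $p\ge2$, a convex function with two pieces shows that the exponent $1/2$ cannot be improved with $C^p$ strata, however many variables are added. Finally, for finite $p$, compositions of $C^p$ maps and locally Lipschitz definable maps produce every piecewise-$C^p$ function on $\mathbb R^m$ if and only if $p=1$ or $m=1$.

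## 1. Introduction

**Background and objectives.** Much of the analysis of nonsmooth first-order methods rests on Whitney stratifications. They yield the projection formula [4] and the chain rule along curves [9]. Through conservative fields [5], they also justify automatic differentiation. Traoré [18] takes another route and studies continuous functions that agree with one of finitely many $C^p$ functions on each part of a Borel partition. That paper proves that the gradients of the pieces form a conservative field, and derives convergence results when $p$ is large enough. It also constructs a Lipschitz piecewise-$C^\infty$ function with negligible interface whose graph has no Whitney stratification [18, Theorem 5.5].

That example is $|g(x_1)|$ with $g$ smooth, so it leaves the stratifiable class only mildly. It is the restriction to $z=0$ of the stratifiable function $|g(x_1)+z|$. It is also a semialgebraic function of a smooth one, a case that conservative calculus already covers. These shortcuts do not extend directly to all piecewise smooth functions. For instance, $\max\{x,0\}^2$ has pieces $0$ and $x^2$, and after the second is shifted upward, no continuous function can switch between them.

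We therefore ask how much the separation in [18] can be strengthened:

1. Does every piecewise smooth function become stratifiable after adding variables?
2. If so, how many variables are needed, and how regular can the stratification be?
3. Is every piecewise-$C^p$ function computed by a finite program whose operations are either $C^p$, or locally Lipschitz and definable?

**Results and related work.** Theorem 3.2 answers the first question. A piecewise-$C^p$ function with $J$ pieces has a locally Lipschitz extension in $J-1$ more variables with a finite $C^p$ stratification satisfying condition (a). The chain rule of [18] is then a restriction of the stratified chain rule; see Remark 3.3. For $p\ge2$, the error in the projection formula at distance $r$ from a stratum, which we call the *defect*, is $O(r^{1/2})$.

The second question is the subject of two lower bounds. Theorem 4.3 gives Lipschitz piecewise-$C^\infty$ functions with negligible interface that require $J-1$ added variables. For $J\le m+1$ it uses exactly the notion of stratification in [18], and the case $J=2$ recovers [18, Theorem 5.5]. For larger $J$, it assumes that frontier strata have smaller dimension, as they do in our extension. Theorem 5.1 shows, for $m\ge2$ and $2\le p<\infty$, that defect $o(r^{1/2})$ cannot be reached with $C^p$ strata, even through arbitrary finite compositions. The example is the value function of a strongly convex problem in one variable with one sign constraint.

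Since locally Lipschitz definable functions have defect $O(r)$, this example answers the third question negatively in the same range. Theorem 6.1 answers it positively when $p=1$ or $m=1$, with $\min$ and $\max$ as the only nonsmooth operations. This settles the third question for every finite $p$. For $p=\infty$ and $m\ge2$, we determine neither its answer nor the best defect.

Whitney conditions with an exponent go back to Hironaka [13]. Exponent $1$ corresponds to Verdier's condition [19], which underlies the saddle avoidance results of [2, 8]. Bartels, Kuntz and Scholtes [1] represent continuous selections as max–min combinations of their pieces when the pieces are affine, or locally when the active gradients are affinely independent. Lemma 2.7 is in the same spirit, and our work concerns the degenerate points that they exclude. Programs built from smooth maps and absolute values are studied in [11]. The polynomial analogue of Theorem 6.1 is the Pierce–Birkhoff problem [3], which Mahé [15] solved affirmatively in the plane. Piecewise polynomial functions are semialgebraic, so none of them could serve in Theorem 5.1.

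Our square-root estimate is a relative of Glaeser's inequality [10]. The example in Section 5 exploits the known fact that a nondegenerate manifold of minimizers of a $C^p$ function may be only $C^{p-1}$; see [16]. The special role of dimension one has a parallel for sums of squares [6].

## 2. Preliminaries

Unless stated otherwise, $p\in\{1,2,\dots,\infty\}$. We write $t_+=\max\{t,0\}$ and denote the Clarke subdifferential [7] by $\partial^c$. Submanifolds are embedded and of constant dimension, but need not be connected.

### 2.1. Piecewise smooth functions

**Definition 2.1** ([18]). A continuous function $f\colon\mathbb R^m\to\mathbb R$ is *piecewise-$C^p$ with $J$ pieces* if there are a Borel partition $P^1,\dots,P^J$ of $\mathbb R^m$ and functions $f^1,\dots,f^J\in C^p(\mathbb R^m)$ with $f=f^j$ on $P^j$. The *interface* of this representation is $\bigcup_{i\ne j}(\operatorname{cl}P^i\cap\operatorname{cl}P^j)$.

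### 2.2. Stratifications and their defect

**Definition 2.2.** Let $F$ be locally Lipschitz on an open set $\Omega\subset\mathbb R^N$. A *$C^p$ stratification* of $F$ is a locally finite partition of its graph into $C^p$ submanifolds, called strata, such that any two strata $S,R$ satisfy the following.

1. *Frontier condition.* If $S$ meets $\operatorname{cl}R$, then $S\subset\operatorname{cl}R$.
2. *Condition (a).* If $c_l\in R$ tends to $a\in S$ and $T_{c_l}R\to L$, then $T_aS\subset L$.

The stratification is *graded* if $S\subset\operatorname{cl}R$ and $S\neq R$ imply $\dim S<\dim R$.

For $p=1$, conditions 1 and 2 are the definition used in [18]. They always give $\dim S\le\dim R$ when $S\subset\operatorname{cl}R$. The projection of the graph onto $\Omega$ is a locally bi-Lipschitz homeomorphism. Each stratum therefore lies above a $C^p$ submanifold of $\Omega$ on which $F$ is $C^p$, and we identify the two.

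**Fact 2.3** (Projection formula [4, Section 3]). *If $a$ belongs to the stratum $S$, then $\langle\zeta,\tau\rangle=d(F|_S)(a)\tau$ for all $\zeta\in\partial^cF(a)$ and $\tau\in T_aS$.*

Every limit point of the difference quotients of $F$ at $a$ in the direction $\tau$ lies in $\langle\partial^cF(a),\tau\rangle$. Hence
$$
\tau\in T_aS\quad\Longrightarrow\quad t\mapsto F(a+t\tau)\ \text{is differentiable at }0. \tag{2.1}
$$

**Definition 2.4.** For a stratum $S$ and points $b\in S$, $c\in\Omega$, set
$$
\Delta_S(b,c)=\max\big\{|\langle\zeta,\tau\rangle-d(F|_S)(b)\tau| : \zeta\in\partial^cF(c),\ \tau\in T_bS,\ \|\tau\|\le1\big\}.
$$
The stratification has *defect $O(r^\kappa)$* if, for every stratum $S$ and every $a\in S$, we have $\Delta_S(b,c)=O(\|c-b\|^\kappa)$ as $b,c\to a$. *Defect $o(r^\kappa)$* is defined in the same way.

A $C^2$ function with a single stratum has defect $O(r)$. Below, "definable" refers to any o-minimal structure on the real field. Semialgebraic functions are the basic example.

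**Fact 2.5** ([14]; see also [2, 8]). *For every finite $p\ge2$, a locally Lipschitz definable function has a finite $C^p$ stratification with defect $O(r)$.*

Indeed, a Verdier stratification of the graph gives the estimate for $\zeta=\nabla F(c)$ with $c$ in an open stratum. These gradients generate $\partial^cF$ by limits and convex combinations.

**Lemma 2.6.** *If $\Theta$ is a $C^p$ diffeomorphism, the preimages of the strata of a $C^p$ stratification of $F$ form a $C^p$ stratification of $F\circ\Theta$. If $p\ge2$, defects $O(r^{1/2})$ and $o(r^{1/2})$ are preserved.*

**Proof.** Definition 2.2 is invariant under $C^p$ diffeomorphisms. For the defect, use $\partial^c(F\circ\Theta)(c)=D\Theta(c)^\top\partial^cF(\Theta(c))$ and
$$
\langle\zeta,D\Theta(c)\tau\rangle=\langle\zeta,D\Theta(b)\tau\rangle+O(\|c-b\|).\qquad\square
$$

### 2.3. Technical results

Fix $f$ as in Definition 2.1. From now on, $A$ ranges over the nonempty proper subsets of $\{1,\dots,J\}$. For $y\in\mathbb R^J$ and $x\in\mathbb R^m$, define the gaps
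$$
\gamma_A(y)=\min_{j\notin A}y_j-\max_{i\in A}y_i,\qquad g_A(x)=\gamma_A\big(f^1(x),\dots,f^J(x)\big).
$$
Define also the open sets
$$
U_A=\{g_A>0,\ f>\max_{i\in A}f^i\},\qquad V_A=\{g_A>0,\ f<\min_{j\notin A}f^j\}.
$$
Suppose that $g_A(x)>0$ and $f(x)=f^j(x)$. Then $x\in U_A$ if and only if $j\notin A$, and $x\in V_A$ if and only if $j\in A$. Thus $U_A$ and $V_A$ partition $\{g_A>0\}$.

**Lemma 2.7.** *For every $y\in\mathbb R^J$ and every $j$,*
$$
y_j=\min_i y_i+\sum_{A\not\ni j}\gamma_A(y)_+ . \tag{2.2}
$$
*Consequently,*
$$
f=\min_i f^i+\sum_A g_A\mathbf 1_{U_A}. \tag{2.3}
$$

**Proof.** The sets $A$ with $\gamma_A(y)>0$ are the sets $\{i:y_i\le t\}$, where $t$ is a coordinate of $y$ smaller than the maximum. For such a set, $\gamma_A(y)$ is the distance from $t$ to the next value, and $j\notin A$ means $t<y_j$. The sum in (2.2) therefore telescopes. To get (2.3) at $x$, choose $j$ with $f(x)=f^j(x)$. $\square$

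Given a closed ball $B$, choose a common modulus of continuity $\omega$ on $B$ for the maps $\nabla(f^j-f^i)$. We take $\omega$ positive, nondecreasing and smooth on $(0,\infty)$, with $\omega(0+)=0$. To obtain such a modulus, average $\omega_0(sd)$ against a smooth density in $s\in[1,2]$, where $\omega_0$ is the least modulus, and add $d$. When $p\ge2$, we take $\omega$ linear. Put $\theta(d)=d\,\omega(d)$.

**Lemma 2.8.** *If $u\in U_A\cap B$ and $v\in V_A\cap B$, then $\max\{g_A(u),g_A(v)\}\le\theta(\|u-v\|)$.*

**Proof.** By connectedness, the segment $[u,v]$ is not contained in $U_A\cup V_A$. So for some $i\in A$ and $j\notin A$, the function $\varphi=f^j-f^i$ is nonpositive somewhere on the segment. Since $\varphi\ge g_A$, it is positive at both endpoints. Its minimum on the segment is therefore nonpositive and attained in the interior, where the derivative along the segment vanishes. Integrating from that point gives $\varphi(u),\varphi(v)\le\theta(\|u-v\|)$. $\square$

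## 3. Piecewise smooth functions have stratifiable extensions

We first replace the indicator functions in (2.3) by smooth switches that depend on the size of the gap.

**Lemma 3.1.** *For each $A$, there is a $C^\infty$ function $\sigma_A\colon\mathbb R^m\times(0,\infty)\to[0,1]$ with the following properties.*

1. *If $g_A(x)>0$, then $\sigma_A$ equals the constant $\mathbf 1_{U_A}(x)$ near $(x,g_A(x))$.*
2. *As $w\to0$, locally uniformly in $x$, we have $w\,\partial_w\sigma_A=O(1)$ and $w\nabla_x\sigma_A=o(1)$. If $p\ge2$, then $w\nabla_x\sigma_A=O(w^{1/2})$.*

**Proof.** Fix a closed ball $B$. The function $\theta$ is a diffeomorphism of $(0,\infty)$ with $d\,\theta'(d)\ge\theta(d)$. Set $\rho(w)=\theta^{-1}(w)/3$. Then
$$
0<\frac{w\rho'(w)}{\rho(w)}\le1,\qquad \frac{w}{\rho(w)}=3\omega(3\rho(w))\to0\quad\text{as }w\to0 .
$$
When $\omega$ is linear, $w/\rho(w)$ is a constant multiple of $w^{1/2}$.

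Let $E$ be the set of points strictly closer to $U_A\cap B$ than to $V_A\cap B$, the distance to the empty set being $+\infty$. Let $\phi$ be a smooth probability density supported in the unit ball, and define
$$
\sigma^B(x,w)=\int\mathbf 1_E\big(x-\rho(w)\xi\big)\phi(\xi)\,d\xi .
$$
This convolution is smooth, with $\|\nabla_x\sigma^B\|\le C/\rho$ and $|\partial_w\sigma^B|\le C\rho'/\rho$. So it satisfies property 2.

Let $u\in U_A\cap B$ and $\rho=\rho(g_A(u))$. Lemma 2.8 gives $\operatorname{dist}(u,V_A\cap B)\ge3\rho$, so the open ball of radius $3\rho/2$ about $u$ lies in $E$. Hence $\sigma^B=1$ near $(u,g_A(u))$. Symmetrically, $\sigma^B=0$ near $(v,g_A(v))$ for $v\in V_A\cap B$.

Finally, take a locally finite smooth partition of unity $(\chi_l)$ with $\operatorname{supp}\chi_l$ contained in a ball $B_l$. The function $\sigma_A(x,w)=\sum_l\chi_l(x)\sigma^{B_l}(x,w)$ has both properties. $\square$

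**Theorem 3.2** (Main result). *Let $1\le p\le\infty$ and let $f\colon\mathbb R^m\to\mathbb R$ be piecewise-$C^p$ with $J$ pieces. There is a locally Lipschitz function $F\colon\mathbb R^m\times\mathbb R^{J-1}\to\mathbb R$ with a finite graded $C^p$ stratification such that:*

1. *$F(x,0)=f(x)$ for all $x$.*
2. *Whenever $f^j(x)=f(x)$, we have $F(x',z)=f^j(x')+z_j$ for all $(x',z)$ near $(x,0)$ in the stratum of $(x,0)$. Here $z_J=0$.*
3. *If $p\ge2$, the defect is $O(r^{1/2})$.*

**Proof.** We proceed in three steps.

*First step: a function with polyhedral strata.* Set $H_A(x,w)=w\sigma_A(x,w)$ for $w>0$, and $H_A(x,w)=0$ for $w\le0$. By Lemma 3.1, $H_A$ is locally Lipschitz. Identify $\mathbb R^{J-1}$ with $\{y\in\mathbb R^J:y_J=0\}$, and define
$$
F_0(x,y)=f^J(x)+\min_i y_i+\sum_A H_A\big(x,\gamma_A(y)\big).
$$
Partition $\mathbb R^{J-1}$ into cells according to the signs of all the differences $y_i-y_j$. The cells are relatively open polyhedral cones, and the frontier of each is a union of cells of smaller dimension. On a cell, $\min_iy_i$ is linear, and each $\gamma_A$ is linear with constant sign. Hence $F_0$ is $C^p$ on each product of $\mathbb R^m$ with a cell. These products will be the strata.

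*Second step: tangential derivatives.* Fix a point $a=(\bar x,\bar y)$ in a stratum $S$, and a vector $\tau=(\xi,\eta)$ tangent to $S$ with $\|\tau\|\le 1$. Then $\eta_i=\eta_j$ whenever $\bar y_i=\bar y_j$.

Near $\bar y$, a minimum or maximum of coordinates is attained only at indices that attain it at $\bar y$, and $\eta$ is constant on those indices. So $\min_iy_i$ and each $\gamma_A$ have constant derivative in the direction $\eta$ near $\bar y$. For the term $H_A(x,\gamma_A(y))$, there are three cases.

- If $\gamma_A(\bar y)<0$, the term vanishes near $a$.
- If $\gamma_A(\bar y)>0$, then $H_A$ is smooth near $(\bar x,\gamma_A(\bar y))$. The derivative of the term in the direction $\tau$ is therefore Lipschitz near $a$.
- If $\gamma_A(\bar y)=0$, the minimum and the maximum defining $\gamma_A$ coincide at $\bar y$. So $\gamma_A$ has derivative $0$ in the direction $\eta$ near $\bar y$, and it vanishes on $S$. The derivative of the term in the direction $\tau$ is $\langle\nabla_xH_A(x,\gamma_A(y)),\xi\rangle$. It vanishes on $S$ and tends to $0$ at $a$. When $p\ge2$, it is $O(\operatorname{dist}((x,y),S)^{1/2})$.

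Thus the directional derivative $\partial_\tau F_0$ exists near $a$ and is continuous at $a$. If $S\subset\operatorname{cl}R$, then $\tau$ is also tangent to $R$. For $c\in R$ tending to $a$, the vector $(\tau,\partial_\tau F_0(c))$ is tangent to the graph over $R$ and tends to $(\tau,\partial_\tau F_0(a))$. This proves condition (a).

When $p\ge2$, the three cases give, uniformly in $\tau$,
$$
|\partial_\tau F_0(c)-\partial_\tau F_0(b)|\le C\|c-b\|^{1/2}\qquad\text{for }b\in S\text{ and }c\text{ near }a .
$$
Taking limits and convex combinations of gradients shows that the defect is $O(r^{1/2})$.

*Third step: change of variables.* Let $F=F_0\circ\Theta$, where $\Theta$ is the $C^p$ diffeomorphism
$$
\Theta(x,z)=\Big(x,\ \big(f^j(x)-f^J(x)+z_j\big)_{j<J}\Big).
$$
Lemma 2.6 gives the stratification of $F$ and assertion 3.

Suppose that $f^j(x)=f(x)$, and let $S$ be the stratum of $\Theta(x,0)$. On $S$, the gap $\gamma_A$ is positive exactly when $g_A(x)>0$. For those $A$, Lemma 3.1 shows that $\sigma_A$ is locally equal to $1$ if $j\notin A$, and to $0$ otherwise. By (2.2), $F_0(x',y)=f^J(x')+y_j$ on $S$ near $\Theta(x,0)$. This is assertion 2, which implies assertion 1. $\square$

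**Remark 3.3.** Let $v$ be a Lipschitz curve in $\mathbb R^m$. For almost every $t$, the vector $(\dot v(t),0)$ is tangent to the stratum $S$ of $(v(t),0)$, and
$$
\frac d{dt}F(v(t),0)=d(F|_S)(v(t),0)\,(\dot v(t),0);
$$
see the proof of [9, Theorem 5.8]. By assertion 2, the right-hand side equals $\langle\nabla f^j(v(t)),\dot v(t)\rangle$ for every $j$ with $f^j(v(t))=f(v(t))$. This recovers the chain rule of [18, Theorem 3.2]. Restriction can create critical points, so we make no such claim about the convergence results of [18].

## 4. A lower bound on the number of added variables

Let $\mathcal C$ be the middle-thirds Cantor set. We need the following variant of the construction in [18, Proposition 4.5].

**Lemma 4.1.** *Let $K\subset\mathbb R$ be nonempty, compact and nowhere dense, and let $O$ be open with $K\subset\operatorname{cl}O$. There are a bounded countable set $Z\subset O\setminus K$ and a compactly supported $g\in C^\infty(\mathbb R)$ such that:*

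1. *The set of accumulation points of $Z$ is $K$.*
2. *$g(z)=0<g'(z)$ for $z\in Z$, all derivatives of $g$ vanish on $K$, and $\{g\ne0\}\subset O\setminus K$.*
3. *The set $\partial\{g>0\}\setminus K$ and all positive level sets of $g$ are countable.*

**Proof.** We have $K\subset\operatorname{cl}(O\setminus K)$. For each $n$, choose a finite subset of $O\setminus K$ within Hausdorff distance $1/n$ of $K$. Let $Z=\{z_l\}$ be the union of these subsets. Choose disjoint intervals $[z_l-r_l,z_l+r_l]\subset O\setminus K$ with $r_l\to0$, and set
$$
g(x)=\sum_l\varepsilon_l\,(x-z_l)\,\beta\big((x-z_l)/r_l\big),\qquad \beta(t)=e^{-1/(1-t^2)}\mathbf 1_{|t|<1}.
$$
Here $\varepsilon_l>0$ is small enough for the $l$-th term to have $C^l$ norm at most $2^{-l}$. Each term is analytic and nonconstant inside its interval, and the assertions follow. $\square$

**Lemma 4.2.** *For any $C^1$ stratification of a locally Lipschitz function on $\mathbb R^m\times\mathbb R^k$, some point of $\mathcal C^m\times\{0\}$ lies in a stratum of dimension at least $m$.*

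**Proof.** There are countably many strata, and each is $\sigma$-compact. By Baire's theorem, one stratum $S$ contains a nonempty relatively open subset of $\mathcal C^m\times\{0\}$. Let $a$ be a point of this subset. Since $\mathcal C$ is perfect, each line $a+\mathbb Re_i$ with $i\le m$ contains points of $S\setminus\{a\}$ tending to $a$. Hence $e_1,\dots,e_m\in T_aS$. $\square$

**Theorem 4.3.** *Let $m\ge1$ and $J\ge2$. There is a Lipschitz piecewise-$C^\infty$ function $f\colon\mathbb R^m\to\mathbb R$, with $J$ pieces and Lebesgue-negligible interface, that has the following property.*

*Let $F\colon\mathbb R^m\times\mathbb R^k\to\mathbb R$ be locally Lipschitz, with $F(\cdot,0)=f$ and with a $C^1$ stratification. If $J>m+1$, assume that the stratification is graded. Then $k\ge J-1$.*

**Proof.** Write $n=J-1$. In both cases below, $f$ is the maximum of $0$ and $n$ smooth Lipschitz functions. We assign each point to the first of these $J$ pieces that attains the maximum.

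*First case: $n\le m$.* Apply Lemma 4.1 with $K=\mathcal C$ and $O=\mathbb R$, and set
$$
f(x)=\max\{0,g(x_1),\dots,g(x_n)\}.
$$
At an interface point, either $g(x_i)=g(x_j)>0$ for some $i\ne j$, or $x_i\in\partial\{g>0\}$ for some $i$. By Lemma 4.1 and Fubini's theorem, the interface is negligible.

Let $c=(x,0)$ with $x_1,\dots,x_n\in Z$, and let $R$ be its stratum. For $\tau$ in the span of $e_1,\dots,e_n$, the one-sided derivative of $F$ at $c$ in the direction $\tau$ is
$$
\max\{0,g'(x_1)\tau_1,\dots,g'(x_n)\tau_n\}.
$$
Its values at $\tau$ and $-\tau$ are opposite only when $\tau=0$. By (2.1), $T_cR$ meets that span only at $0$, so $\dim R\le m+k-n$.

Take $a\in\mathcal C^m\times\{0\}$ and its stratum $S$ from Lemma 4.2. The point $a$ is a limit of points $c$ as above. By local finiteness, a subsequence of them lies in a single stratum $R$, and then $S\subset\operatorname{cl}R$. Therefore
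$$
m\le\dim S\le\dim R\le m+k-n,
$$
which gives $k\ge n$.

*Second case: $n>m$.* Start from $K_0=\mathcal C$ and $O_0=\mathbb R$. For $i=1,\dots,n$, apply Lemma 4.1 to $(K_{i-1},O_{i-1})$ to obtain $(Z_i,g_i)$, and set
$$
K_i=K_{i-1}\cup Z_i=\operatorname{cl}Z_i,\qquad O_i=O_{i-1}\setminus\operatorname{cl}\{g_i>0\}.
$$
The set $K_i$ is compact and nowhere dense. Since $g_i<0$ immediately to the left of each point of $Z_i$, we have $K_i\subset\operatorname{cl}O_i$, so the construction can continue. Define
$$
f(x)=\max\{0,g_1(x_1),\dots,g_n(x_1)\}.
$$
The sets $\{g_i>0\}$ are disjoint and their boundaries are negligible, so the interface is negligible.

Let $z\in Z_i$. For $j<i$, we have $g_j\le0$ near $z$. For $j>i$, the function $g_j$ is flat at $z$. So at any point with $x_1=z$, the left and right derivatives of $f$ in $x_1$ are $0$ and $g_i'(z)>0$. By (2.1),
$$
e_1\text{ is not tangent to the stratum at any point }(x,0)\text{ with }x_1\in Z_1\cup\dots\cup Z_n. \tag{4.1}
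$$

Take $a_0$ and its stratum $S_0$ from Lemma 4.2. We construct points $a_i\in a_0+\mathbb Re_1$, with first coordinate in $Z_i$, and their strata $S_i$. Given $a_{i-1}$, there are distinct points of this line tending to $a_{i-1}$ whose first coordinates lie in $Z_i$. A subsequence lies in a single stratum $S_i$, and we let $a_i$ be one of its terms. Then $S_{i-1}\subset\operatorname{cl}S_i$.

For $i\ge2$, the equality $S_i=S_{i-1}$ would make $e_1$ tangent to $S_{i-1}$ at $a_{i-1}$, contradicting (4.1). By (4.1) again, $S_n$ is not open. Since the stratification is graded,
$$
m\le\dim S_0\le\dim S_1<\dots<\dim S_n<m+k .
$$
Hence $k\ge n$. $\square$

## 5. A lower bound on the defect

In this section, $m\ge2$ and $2\le p<\infty$. Call a map between open subsets of Euclidean spaces *$p$-admissible* if each of its coordinates is locally Lipschitz and has a $C^p$ stratification with defect $o(r^{1/2})$. All $C^p$ maps are $p$-admissible. By Fact 2.5, so are all locally Lipschitz definable maps.

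Let $\Psi\in C^p(\mathbb R)$ be convex, and of class $C^{p+1}$ on no open interval. One example is
$$
\Psi(t)=t^2+\sum_{l\ge1}2^{-l}4^{-lp}\cos(4^lt).
$$
Here $\Psi''\ge1$, and $\Psi^{(p)}$ is nowhere differentiable by Hardy's theorem [12]. Consider the value function
$$
f(x)=\min_{s\ge0}\Big\{\Psi(x_1+s)+\tfrac12(s-x_2)^2\Big\},\qquad x\in\mathbb R^m. \tag{5.1}
$$

**Theorem 5.1.** *Let $m\ge2$ and $2\le p<\infty$. The function (5.1) is convex and piecewise-$C^p$ with two pieces. Its interface is the $C^1$ hypersurface $\mathcal I=\{x_2=\Psi'(x_1)\}$. On no open set meeting $\mathcal I$ is $f$ a finite composition of $p$-admissible maps. In particular:*

1. *No locally Lipschitz extension of $f$, in any number of variables, has a $C^p$ stratification with defect $o(r^{1/2})$.*
2. *$f$ is not a finite composition of $C^p$ maps and locally Lipschitz definable maps.*

The proof rests on a second-order symmetry that admissible maps cannot break.

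**Proposition 5.2.** *Let $u\colon\Omega\subset\mathbb R^m\to\mathbb R$ be a finite composition of $p$-admissible maps, and let $e\in\mathbb R^m$. There is a countable union $Z$ of $C^p$ hypersurfaces such that, for every $x\in\Omega\setminus Z$ and some $\lambda(x)\in\mathbb R$,*
$$
u(x+te)-u(x-te)=\lambda(x)\,t+o(t^2)\qquad\text{as }t\to0. \tag{5.2}
$$

**Proof.** Call a vector-valued function $R$, defined near $0\in\mathbb R$, *balanced* if
$$
R(t)=O(t^2)\qquad\text{and}\qquad R(t)-R(-t)=o(t^2).
$$
This property is preserved by sums, by $o(t^2)$ perturbations, and by applying a Lipschitz map that vanishes at $0$. A $C^2$ function with $R(0)=R'(0)=0$ is balanced. Moreover, if $H$ is $C^2$, $c$ is a $C^1$ curve and $R$ is balanced, then
$$
H(c(t)+R(t))-H(c(t))=DH(c(0))R(t)+O(|t|^3)\quad\text{is balanced.} \tag{5.3}
$$

Say that a map $u\colon\Omega\to\mathbb R^N$ has property (P) if the following holds. There are a countable union $Z$ of $C^p$ hypersurfaces and a countable family $\mathcal G$ of $C^p$ maps, defined on open subsets of $\mathbb R^m$, such that for each $x\in\Omega\setminus Z$, some $G\in\mathcal G$ is defined near $x$ and $t\mapsto(u-G)(x+te)$ is balanced.

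Property (P) implies (5.2). The identity map has it, and it can be checked coordinate by coordinate. It therefore suffices to show that if $u$ has (P) and $F$ is a scalar $p$-admissible function, then $F\circ u$ has (P).

*First step: charts.* For each stratum $S$ of $F$, choose countably many $C^p$ charts $\Theta=(\Theta_1,\Theta_2)$ that cover $S$, map onto products of balls, and in which $S$ is given by $\Theta_2=0$. In such a chart, write
$$
F\circ\Theta^{-1}(s,w)=\varphi(s)+\Phi(s,w),\qquad\Phi(s,0)=0 .
$$
Then $\varphi$ is $C^p$ and $\Phi$ is locally Lipschitz. By Lemma 2.6, at points of differentiability, $\nabla_s\Phi(s,w)=o(\|w\|^{1/2})$ as $(s,w)\to(s_0,0)$. Integrating in $s$ for almost every $w$, and then using continuity, we obtain
$$
|\Phi(s,w)-\Phi(s_0,w)|\le\|s-s_0\|\,o(\|w\|^{1/2})\qquad\text{as }(s,w)\to(s_0,0). \tag{5.4}
$$

*Second step: the exceptional set.* For every chart, every $G\in\mathcal G$ and every coordinate $h$ of $\Theta_2\circ G$, add to $Z$ the set $\{h=0,\ \nabla h\ne0\}$. Each of these sets is empty or a $C^p$ hypersurface, and there are countably many. The new family of smooth functions will consist of the functions $\varphi\circ\Theta_1\circ G$.

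*Third step: the expansion.* Let $x$ lie outside the enlarged set, and let $G$ be given by (P). Choose a chart for the stratum of $u(x)=G(x)$ that contains this point, and write
$$
(s(t),w(t))=\Theta(u(x+te)).
$$
The map $\Theta_2\circ G$ vanishes at $x$, and by the second step so does its derivative. With (5.3), this shows that $w$ is balanced. Also $s(t)-s(0)=O(|t|)$. Hence (5.4) gives
$$
\Phi(s(t),w(t))=\Phi(s(0),w(t))+O(|t|)\,o(|t|),
$$
so the left-hand side is balanced. By (5.3), the function $\varphi(s(t))-(\varphi\circ\Theta_1\circ G)(x+te)$ is balanced too. Their sum is $(F\circ u-\varphi\circ\Theta_1\circ G)(x+te)$, which proves (P) for $F\circ u$. $\square$

**Proof of Theorem 5.1.** The objective in (5.1) is jointly convex in $(x,s)$, so $f$ is convex. Its derivative in $s$ at $s=0$ is $\Psi'(x_1)-x_2$. Therefore
$$
f(x)=\begin{cases}\Psi(x_1)+\tfrac12x_2^2&\text{if }x_2\le\Psi'(x_1),\\[2pt] M(x_1+x_2)&\text{if }x_2\ge\Psi'(x_1),\end{cases}
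\qquad M(t)=\min_{q\in\mathbb R}\Big\{\Psi(q)+\tfrac12(q-t)^2\Big\}.
$$
The minimizer $q(t)=(\mathrm{Id}+\Psi')^{-1}(t)$ is $C^{p-1}$, and $M'(t)=t-q(t)$. So $M$ is $C^p$, and $f$ is piecewise-$C^p$ with interface $\mathcal I$.

Let $x\in\mathcal I$. Then $q(x_1+x_2)=x_1$, so that
$$
M'(x_1+x_2)=x_2,\qquad M''(x_1+x_2)=1-\frac1{1+\Psi''(x_1)} .
$$
As $t\downarrow0$, we get
$$
f(x+te_2)-f(x-te_2)=2x_2t-\frac{t^2}{2(1+\Psi''(x_1))}+o(t^2).
$$
Thus (5.2) fails at every point of $\mathcal I$.

Suppose that $f$ is a finite composition of $p$-admissible maps on an open set $\Omega$ meeting $\mathcal I$. By Proposition 5.2, countably many $C^p$ hypersurfaces cover $\mathcal I\cap\Omega$. Each is $\sigma$-compact, so by Baire's theorem one of them contains a nonempty relatively open part of $\mathcal I$. By invariance of domain, this part is open in that hypersurface, and is therefore a $C^p$ manifold.

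Since $\Psi'$ is $C^1$, the vector $e_2$ is nowhere tangent to this manifold. The implicit function theorem then shows that $\Psi'$ is $C^p$ on an open interval, a contradiction.

For assertion 1, note that $f$ is the composition of any extension with the inclusion $x\mapsto(x,0)$. Assertion 2 follows from Fact 2.5. $\square$

**Remark 5.3.** The obstruction concerns keeping the class $C^p$. The pieces of (5.1) are $C^p$, while their interface is only $C^{p-1}$. If $\Psi$ were $C^{p+1}$, the interface and its two sides would give a $C^p$ stratification with defect $O(r)$. This is why the example does not decide the case $p=\infty$.

## 6. Piecewise smoothness and definable programs

We now show that the restrictions $p\ge2$ and $m\ge2$ in assertion 2 of Theorem 5.1 are necessary.

**Theorem 6.1.** *Let $1\le p\le\infty$ and let $f\colon\mathbb R^m\to\mathbb R$ be piecewise-$C^p$.*

1. *There are $C^1$ functions $h_A$ on $\mathbb R^m$ such that*
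$$
f=\min_i f^i+\sum_A\big(\min\{g_A,h_A\}\big)_+ .
$$
*If $p\ge2$, the $h_A$ can be chosen with locally Lipschitz gradients.*
2. *If $m=1$, then $f$ is obtained from finitely many $C^p$ functions by sums, minima and maxima.*

**Proof of assertion 1.** By (2.3), it suffices to find $h_A$ with $h_A\ge g_A$ on $U_A$ and $h_A\le0$ on $V_A$. These inequalities are preserved by partitions of unity, so we only need them on a closed ball $B$. If $V_A\cap B$ is empty, a large constant works.

Otherwise, let $d$ be the distance to $X=\operatorname{cl}(V_A\cap B)$, and let $\delta$ be the regularized distance of [17, Chapter VI, Theorem 2]. After scaling, it is smooth off $X$ and satisfies
$$
d\le\delta\le Cd,\qquad\|\nabla\delta\|\le C,\qquad\|\nabla^2\delta\|\le C/d .
$$
Set $h_A=\int_0^{2\delta}\omega$. This function is $C^1$, and it vanishes on $X$ together with its gradient. On $U_A\cap B$, Lemma 2.8 gives $h_A\ge\theta(d)\ge g_A$. When $\omega$ is linear, $h_A$ is a multiple of $\delta^2$, whose gradient is Lipschitz. $\square$

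**Proof of assertion 2.** Let $\mathcal L$ be the class generated by $C^p(\mathbb R)$ under sums, minima and maxima. Call a continuous function $\varphi$ *splittable* if $\varphi\mathbf 1_U\in\mathcal L$ for every union $U$ of connected components of $\{\varphi>0\}$. By (2.3), it suffices to show that $g_A=\min_{i\in A,\,j\notin A}(f^j-f^i)$ is splittable. This follows from the next two steps.

*First step: the minimum of two splittable functions is splittable.* Let $\varphi_1,\varphi_2$ be splittable. Form the bipartite graph whose vertices are the components of $\{\varphi_1>0\}$ and those of $\{\varphi_2>0\}$, with an edge for each intersecting pair. Its edges correspond to the components of $\{\min(\varphi_1,\varphi_2)>0\}$.

This graph has no cycle. Indeed, the two neighbors of an interval with smallest right endpoint in a cycle would intersect, although they are distinct components of the same set.

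Given $U$, we can therefore two-color the vertices so that the ends of an edge have the same color exactly when the corresponding component lies in $U$. Let $U_i^c$ be the union of the components of $\{\varphi_i>0\}$ with color $c$. Then
$$
\min(\varphi_1,\varphi_2)\mathbf 1_U=\sum_{c=1}^2\min\big(\varphi_1\mathbf 1_{U_1^c},\,\varphi_2\mathbf 1_{U_2^c}\big)\in\mathcal L .
$$

*Second step: every $\varphi\in C^p(\mathbb R)$ is splittable.* Let $V=\{\varphi>0\}\setminus U$. We seek $h\in C^p$ with $h\ge\varphi$ on $U$ and $h\le0$ on $V$, since then $\varphi\mathbf 1_U=(\min\{\varphi,h\})_+$. By a partition of unity and a translation, it suffices to obtain these inequalities on $[0,1]$. Note that $\varphi$ vanishes on $Z=\partial U$.

For dyadic $\ell\le1$, put $k(\ell)=p$ if $p$ is finite. If $p=\infty$, choose integers $k(\ell)\ge1$ with $k(2\ell)\le k(\ell)\le k(2\ell)+1$. Let them tend to infinity so slowly that, for small $\ell$,
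$$
8^{k(\ell)}\sup_{[-3,4]}|\varphi^{(k(\ell))}|\le1/\ell .
$$
For an interval $Q$, write $tQ$ for its concentric dilate. Call a closed dyadic interval $Q\subset[0,1]$ of length $\ell$ *light* if $3Q$ contains at most $k(\ell)$ points of $Z$. The maximal light intervals cover $[0,1]\setminus Z$.

The doubles of the maximal light intervals have bounded overlap. Indeed, suppose that $2Q$ meets $2Q'$ and $|Q'|\le|Q|/16$. Then the triple of the parent of $Q'$ lies in $3Q$, so that parent is light, which contradicts maximality.

Fix a maximal light interval $Q$ of length $\ell$, and write $k=k(\ell)$. Let $z_1,\dots,z_n$, with $n\le k$, be the interior points of $3Q$ at which the one-sided limits of $\mathbf 1_U$ differ. Choose the sign in $P_Q(x)=\pm\prod_i(x-z_i)$ so that, in the interior of $3Q$, it is positive on $U$ and negative on $V$. The interpolation remainder formula gives
$$
|\varphi|\le M_Q|P_Q|\ \text{ on }3Q,\qquad M_Q=\sup_{3Q}|\varphi^{(n)}| .
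$$
Let $\chi_Q\ge0$ be a fixed smooth bump rescaled to equal $1$ on $Q$ and be supported in $2Q$. Put $h_Q=M_Q\chi_QP_Q$. Then $h_Q\ge0$ on $U$, $h_Q\le0$ on $V$, and $h_Q\ge\varphi$ on $U\cap Q$. It remains to show that $h=\sum_Qh_Q$ is $C^p$.

If $\ell<1$, the parent of $Q$ is not light, so $7Q$ contains at least $k(2\ell)+1\ge k$ zeros of $\varphi$. By Rolle's theorem, each $\varphi^{(i)}$ with $i<k$ vanishes somewhere in $7Q$. Hence $M_Q\le(7\ell)^{k-n}\sup_{7Q}|\varphi^{(k)}|$, and Leibniz's rule gives
$$
|h_Q^{(i)}|\le C_i\,k^i\,7^k\,\ell^{k-i}\sup_{7Q}|\varphi^{(k)}| .
$$
If $p$ is finite, $7Q$ contains $p+1$ zeros of $\varphi$. So $\varphi^{(p)}$ also vanishes in $7Q$, and the supremum tends to $0$ with $\ell$ by uniform continuity. If $p=\infty$, the right-hand side is at most $C_i'\ell^{k-i-1}$ for small $\ell$.

In both cases, for each finite $i\le p$, we have $\|h_Q^{(i)}\|_\infty\to0$ as $\ell\to0$. There are finitely many intervals of each length, and their doubles have bounded overlap. The series therefore converges uniformly with all its derivatives of finite order at most $p$. $\square$

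Combining Theorems 5.1 and 6.1 gives the following classification.

**Corollary 6.2.** *Let $m\ge1$ and $1\le p<\infty$. The following are equivalent.*

1. *Every piecewise-$C^p$ function on $\mathbb R^m$ is obtained from finitely many $C^p$ functions by sums, minima and maxima.*
2. *Every piecewise-$C^p$ function on $\mathbb R^m$ is a finite composition of $C^p$ maps and locally Lipschitz definable maps.*
3. *$p=1$ or $m=1$.*

## References

[1] S. G. Bartels, L. Kuntz, S. Scholtes. Continuous selections of linear functions and nonsmooth critical point theory. *Nonlinear Anal.* 24, 1995.

[2] P. Bianchi, W. Hachem, S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.* 49, 2024.

[3] G. Birkhoff, R. S. Pierce. Lattice-ordered rings. *An. Acad. Brasil. Ci.* 28, 1956.

[4] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.

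[5] J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188, 2021.

[6] J.-M. Bony. Sommes de carrés de fonctions dérivables. *Bull. Soc. Math. France* 133, 2005.

[7] F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.

[8] D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

[9] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.

[10] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 1963.

[11] A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. *Optim. Methods Softw.* 28, 2013.

[12] G. H. Hardy. Weierstrass's non-differentiable function. *Trans. Amer. Math. Soc.* 17, 1916.

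[13] H. Hironaka. Normal cones in analytic Whitney stratifications. *Publ. Math. IHÉS* 36, 1969.

[14] T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* 42, 1998.

[15] L. Mahé. On the Pierce–Birkhoff conjecture. *Rocky Mountain J. Math.* 14, 1984.

[16] Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

[17] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[18] C. Traoré. Piecewise smooth functions and conservative fields: calculus for nonsmooth nonconvex optimization beyond stratification. arXiv:2607.13973, 2026.

[19] J.-L. Verdier. Stratifications de Whitney et théorème de Bertini–Sard. *Invent. Math.* 36, 1976.
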